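# Full-state local controllability of the bent 3-link magnetic microswimmer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planar microswimmer made of three rigid segments with nonzero magnetic moments and two torsional springs, one of which is twisted by an angle $\alpha_0$ with $0<|\alpha_0|<\pi$. Giraldi, Lissy, Moreau and Pomet proved that its position is locally controllable. We prove that, for all such angles and all positive moments, position, orientation and shape are jointly small-time locally controllable by arbitrarily weak fields if and only if the two drag coefficients differ. For moments of arbitrary signs we give a necessary and sufficient condition. It leaves at most eight exceptional swimmers for each drag ratio other than one, up to scaling. Finally, we show that for the straight swimmer with distinct drag coefficients and moments outside three explicit planes, even the position is not small-time locally controllable.

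## I. INTRODUCTION

A microscopic swimmer cannot rely on inertia, and it must deform in a non-reciprocal way in order to advance [2]. One way to produce such deformations is to apply a uniform magnetic field to a magnetized elastic body [3]. Chains of rigid segments with elastic joints, whose drag is given by Resistive Force Theory [4], are a standard model for these devices [5].

Most controllability results concern chains that are straight at rest. Giraldi and Pomet [6] proved local controllability of the 2-link swimmer with bounded fields, and it was then shown that in general these fields cannot be small [7]. Moreau [8] proved, for generic parameters, that the straight 3-link swimmer is small-time locally controllable (STLC) around one particular longitudinal field. By [9], it is not STLC around any other such field. A related obstruction holds for a swimmer with a magnetic head [10].

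The closest work is that of Giraldi, Lissy, Moreau and Pomet [1], who twist one spring. Using the linear test, they prove that weak fields locally control two of the five state variables, namely the position. To our knowledge, this is the best local result available for the bent swimmer.

In this paper we control all five variables, and we determine exactly when this is possible for nonzero moments. No genericity assumption is needed. We also give a sufficient condition when both springs are twisted, and we deduce that weak fields can follow any path approximately. Lastly, [1] asks whether its result extends to the straight swimmer. We answer negatively for distinct drag coefficients and moments outside three planes.

The linearization at rest is never controllable, so we use Coron's return method [11], as [6] does for two links. Our loops mostly follow curves that can be traveled in both directions at any speed, like the decoupling motions of Bullo and Lynch [12]. To show that these loops are nondegenerate, we use a transcendence theorem of Ax [13].

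Section II presents the model and the main results. Section III contains the hydrodynamic computations, and Section IV constructs the loops. Section V treats long motions and the straight swimmer. Section VI lists some remaining questions.

## II. MICROSWIMMER MODEL AND CONTROLLABILITY RESULTS

### A. Formulation of the problem

We use the model of [1], written in absolute angles. The segments $S_1,S_2,S_3$ have length $\ell$, tangential and normal drag coefficients $\xi,\eta>0$, and magnetic moments $M_i$. **Throughout the paper, $M_1M_2M_3\neq0$.** The springs have stiffness $\kappa>0$. We choose units such that $\ell=\eta=\kappa=1$, and we set
$$k=\xi/\eta,\qquad \delta=1-k .$$

Let $\mathbf x=(x,y)$ be the free end of $S_1$. Let $\theta_i$ be the angle of $S_i$ with $(Ox)$, and let $(\mathbf t_i,\mathbf n_i)$ be its moving frame. The state is $Z=(\mathbf x,q)\in\mathbb R^5$, with $q=(\theta_1,\theta_2,\theta_3)$. The shape is $\alpha=(\theta_2-\theta_1,\theta_3-\theta_2)$ and the orientation is $\phi=\theta_2$. In the coordinates $(\phi,\alpha)$, the vector $\mathbf 1=(1,1,1)$ is $\partial_\phi$, and a shape velocity $(w_1,w_2)$ corresponds to $\dot q=(-w_1,0,w_2)$.

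*1) Elasticity.* The springs store the energy $E=\frac12|\alpha-\bar\alpha|^2$, where $\bar\alpha\in(-\pi,\pi)^2$ is the rest shape. The swimmer of [1] has $\bar\alpha=(0,\alpha_0)$.

*2) Hydrodynamics.* Let $\mathbf v_i$ be the velocity of the midpoint $\mathbf c_i$ of $S_i$. Set $D_i=I-\delta\,\mathbf t_i\mathbf t_i^T$ and $D=\sum D_i$. The drag force on $S_i$ is $-D_i\mathbf v_i$, and the dissipated power is
$$\mathcal P=\sum_i\Big(\mathbf v_i\cdot D_i\mathbf v_i+\tfrac1{12}\dot\theta_i^2\Big).$$

*3) Magnetism.* The control is a uniform field $\mathbf H(t)\in\mathbb R^2$. It exerts the torque $M_i\,\mathbf n_i\cdot\mathbf H$ on $S_i$.

*4) Equations of motion.* The force balance $\sum D_i\mathbf v_i=0$ gives $\dot{\mathbf x}=\mathcal A(\dot q)$, where $\mathcal A$ is an $\mathbb R^2$-valued one-form in $q$. After this substitution, $\mathcal P=\dot q\cdot G\dot q$ with $G=G(\alpha)$ symmetric positive definite. In virtual work form, the force and torque balances read
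$$\dot{\mathbf x}=\mathcal A(\dot q),\qquad G\dot q=-\nabla E+(M_i\,\mathbf n_i\cdot\mathbf H)_{i=1,2,3}.\tag{1}$$

We call a function of $\alpha$ *trigonometric* if it is a trigonometric polynomial divided by a power of $\det D>0$. The entries of $G$ are trigonometric.

An *equilibrium* is a state with $\alpha=\bar\alpha$, the field being zero. System (1) is invariant under rigid motions, so it suffices to study $\mathbf O=(0,\bar q)$, where $\bar q=(-\bar\alpha_1,0,\bar\alpha_2)$.

For a bent swimmer the field can be eliminated. Define
$$X=\Big(\frac{\sin\alpha_2}{M_1},-\frac{\sin(\alpha_1+\alpha_2)}{M_2},\frac{\sin\alpha_1}{M_3}\Big),\qquad Y=(X_2-X_1,\;X_3-X_2),$$
$$\sigma=X\cdot\nabla E=(\alpha-\bar\alpha)\cdot Y,\qquad \lambda=GX\cdot dq=a\,d\phi+\lambda^0 .$$
Here $a=\lambda(\mathbf 1)$ is a function of the shape, and $\lambda^0$ is a one-form on the shape plane.

**Lemma 1.** *Let $\bar\alpha\ne0$. A Lipschitz curve whose shape stays near $\bar\alpha$ is a trajectory of (1) if and only if*
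$$\dot{\mathbf x}=\mathcal A(\dot q),\qquad \lambda(\dot q)+\sigma=0.\tag{2}$$
*The field is then a smooth function of $(q,\dot q)$, and $|\mathbf H|=O(|\dot q|+|\alpha-\bar\alpha|)$.*

*Proof.* Near $\bar\alpha$, the $\mathbf n_i$ span the plane and $X\ne0$. Moreover $\sum M_iX_i\mathbf n_i=0$. Hence $\mathbf H\mapsto(M_i\mathbf n_i\cdot\mathbf H)_i$ is an isomorphism onto $X^\perp$, and (2) says that $G\dot q+\nabla E\in X^\perp$. ∎

### B. Small-time local controllability and two classical tools

**Definition 1.** System (1) is *STLC* if for every $\epsilon>0$ there is a neighborhood of $\mathbf O$ in which any state can be steered to any other in time $\epsilon$, with $\|\mathbf H\|_\infty\le\epsilon$.

The *partial* controllability of [1] is the weaker property in which only the final position $\mathbf x(\epsilon)$ is prescribed.

**Remark 1.** The linearization at $\mathbf O$ conserves $\mathbf x-\mathcal A_{\bar q}(q-\bar q)$. Its Kalman matrix therefore has rank at most three.

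A *loop* is a trajectory from $\mathbf O$ to $\mathbf O$. It is *regular* if the map from the control to the final state is a submersion at its control. Equivalently, no nonzero solution of the adjoint equation annihilates both control vector fields at all times. The linear test along a trajectory [11, Theorem 3.6] gives the following.

**Theorem 1.** *If for every $\epsilon>0$ there is a regular loop on $[0,\epsilon]$ with $\|\mathbf H\|_\infty<\epsilon$, then (1) is STLC.*

**Theorem 2** (Ax [13]). *Let $y_1,\dots,y_n$ be complex power series in one variable, without constant term and linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

### C. Local controllability results

By (2), the equality $a(\bar\alpha)=0$ means that the field can rotate the bent swimmer without deforming it. In that case $\lambda^0(\bar\alpha)\ne0$, since $\lambda(X)>0$. The equation $\lambda^0=0$ then has a regular analytic integral curve $\mathcal N$ through $\bar\alpha$. Let $m$ and $m_a$ be the orders of vanishing at $\bar\alpha$ of $\sigma|_{\mathcal N}$ and $a|_{\mathcal N}$.

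**Definition 2.** The swimmer is *locked* if $a(\bar\alpha)=0$, the order $m$ is finite and even, and $m\le m_a$.

Our main result is the following.

**Theorem 3.** *Let $\bar\alpha=(0,\alpha_0)$ with $0<|\alpha_0|<\pi$, and let $M_1M_2M_3\ne0$.*

*(i) System (1) is STLC at its equilibria if and only if $\xi\ne\eta$ and the swimmer is not locked.*

*(ii) A locked swimmer satisfies $|\alpha_0|>\pi/2$ and $M_1M_2>0>M_1M_3$. For each value of $\xi/\eta$, at most eight pairs $(\alpha_0,[M_1:M_2:M_3])$ are locked.*

*In particular, if the three moments are positive, then (1) is STLC if and only if $\xi\neq\eta$.*

The method also applies when both springs are twisted. Consider the conditions
$$\bar\alpha\neq0,\qquad Y(\bar\alpha)\ne0,\qquad (|M_1|,|\sin\bar\alpha_1|)\neq(|M_3|,|\sin\bar\alpha_2|).\tag{H}$$
The second one says that the total moment $\sum M_i\mathbf t_i$ is nonzero at rest. All three hold automatically in Theorem 3.

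**Theorem 4.** *If (H) holds, $\xi\ne\eta$ and $a(\bar\alpha)\ne0$, then (1) is STLC at its equilibria.*

## III. HYDRODYNAMIC COMPUTATIONS

### A. Dissipation and curvature

Let $\Omega=d\mathcal A$ and $\Sigma_i=\mathbf t_i\mathbf n_i^T+\mathbf n_i\mathbf t_i^T$, so that $dD_i=-\delta\Sigma_i\,d\theta_i$. Take the exterior derivative of $\sum D_i\,d\mathbf c_i=D(d\mathbf x-\mathcal A)$. Evaluating it on two force-free motions with angular velocities $\omega,\tilde\omega$ gives
$$D\Omega=\delta\,\Theta,\qquad \Theta(\omega,\tilde\omega)=\sum_i\Sigma_i(\omega_i\tilde{\mathbf v}_i-\tilde\omega_i\mathbf v_i).\tag{3}$$

Superscripts $t$ and $n$ denote components in the frame $(\mathbf t_2,\mathbf n_2)$. Put $W^t=(\Theta^t_{23},-\Theta^t_{13},\Theta^t_{12})$, so that $\Theta^t=\det(W^t,\cdot,\cdot)$, and define $W^n$ likewise. The one-form
$$\psi=\det(W^t,W^n,\cdot)$$
has trigonometric coefficients. If $\psi(\omega)\neq0$, no nontrivial combination of $W^t$ and $W^n$ is parallel to $\omega$. Hence
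$$\delta\,\psi(\omega)\ne0\quad\Longrightarrow\quad \Omega(\omega,\cdot):\mathbb R^3\to\mathbb R^2\text{ is onto.}\tag{4}$$

We now compute on the line $\alpha_1=0$. Write $s=\sin\alpha_2$, $c=\cos\alpha_2$ and
$$\Delta=\det D=9k+2\delta^2s^2,\qquad P=\frac{9k}\Delta,\qquad A=\frac{9k+3\delta s^2}{\Delta},\qquad B=cP .$$
The vectors $\mathbf u_j=D^{-1}\mathbf n_j$ are given by
$$\Delta\mathbf u_2=3k\mathbf n_2+\delta s\,\mathbf t_3,\qquad \Delta\mathbf u_3=3k\mathbf n_3-2\delta s\,\mathbf t_2 .$$
Let $\dot q=\omega$, and let $\mathbf u$ be the velocity of the joint between $S_2$ and $S_3$. Then
$$\mathbf v_1=\mathbf u-(\omega_2+\tfrac12\omega_1)\mathbf n_2,\qquad \mathbf v_2=\mathbf u-\tfrac12\omega_2\mathbf n_2,\qquad \mathbf v_3=\mathbf u+\tfrac12\omega_3\mathbf n_3 .$$
The force balance gives $2\mathbf u=(\omega_1+3\omega_2)\mathbf u_2-\omega_3\mathbf u_3$. Substituting in $\mathcal P$ and in (3), we obtain
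$$12G=\begin{pmatrix}4-A&6-3A&B\\6-3A&16-9A&3B\\B&3B&4-2A+P\end{pmatrix},\tag{5}$$
$$\Theta_{12}=\Sigma_2\mathbf u_2-\mathbf t_2,\qquad \Theta_{13}=-\tfrac12(\Sigma_2\mathbf u_3+\Sigma_3\mathbf u_2),\qquad \Theta_{23}=-\tfrac12(\Sigma_2\mathbf u_3+3\Sigma_3\mathbf u_2).$$
In particular,
$$W^n=\frac{s}{2\Delta}\big(2+k-3(1+5k)c,\ \ (1+5k)c-2-k,\ \ 2\delta c\big).\tag{6}$$
At the straight shape,
$$12G(0)=\begin{pmatrix}3&3&1\\3&7&3\\1&3&3\end{pmatrix},\qquad W^t(0)=-\tfrac13(2,-1,2).\tag{7}$$

**Lemma 2.** *Let $\xi\ne\eta$.*

*(a) The form $\psi\wedge\lambda$ is not identically zero.*

*(b) If $\alpha_1=0$ and $s\ne0$, then $\Omega(\mathbf 1,\cdot)\ne0$. If also $c<0$, then $\Omega(\mathbf 1,(-1,0,r))\neq0$ for all $r>0$.*

*Proof.* (a) Let $\alpha_1=0$ and $\alpha_2\to0$. By (6) and (7), $GW^t$ and $GW^n/s$ tend to nonzero multiples of
$$(1,1,1)\qquad\text{and}\qquad(2+16k,\ 2+10k,\ 4k-1).$$
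The first two entries of these vectors form an invertible $2\times2$ matrix. So the vectors are independent, and $X/s=(1/M_1,-1/M_2,0)$ is not orthogonal to both. For small $\alpha_2\ne0$, it follows that $\psi\neq0$ and that $\lambda$ does not vanish on $\ker\psi=\operatorname{span}(W^t,W^n)$.

(b) By (6),
$$\Theta^n(\mathbf 1,(-w_1,0,w_2))=\frac s{2\Delta}\Big(w_1\big[2+k+(1-7k)c\big]+2w_2\big[2+k-(2+10k)c\big]\Big).$$
The two brackets differ by $3(1+k)c$ and equal $2+k$ at $c=0$, so they never vanish together. Both are positive when $c<0$. ∎

### B. Degenerate rest positions

Here $\bar\alpha=(0,\alpha_0)$ with $0<|\alpha_0|<\pi$. For any shape, write $12G\mathbf 1=(U,V,L)$, so that
$$12a=\frac U{M_1}\sin\alpha_2-\frac V{M_2}\sin(\alpha_1+\alpha_2)+\frac L{M_3}\sin\alpha_1.\tag{8}$$
At $\bar\alpha$, with $\tau=6-4A+B$, formula (5) gives
$$U=4+\tau,\qquad V=4+3\tau,\qquad L=4+4B-2A+P.$$
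The leading $2\times2$ minor of (5) is $28-16A>0$, so $\tau>B-1>-2$. We set
$$b=-B,\qquad r=\frac{U+V}{U}=\frac{8+4\tau}{4+\tau}>0 .$$

**Lemma 3.** *Suppose that $a(\bar\alpha)=0$ and $m\ge2$. Then $(M_1,M_2)$ is proportional to $(U,V)$, the curve $\mathcal N$ is tangent to $(1,r)$, and*
$$b=\frac{2(1+\tau)}{1+4r}=\frac{2(1+\tau)(4+\tau)}{36+17\tau}.\tag{9}$$
*Moreover $c<0$, $\tau>\frac16$, $b\ge\frac29$, $r\ge2$ and $L>0$.*

*Proof.* The first claim follows from (8). Thus $X$ is proportional to $(V,-U,0)$, and $Y$ to $(-U-V,U)$. The kernel of $d\sigma=Y\cdot d\alpha$ at $\bar\alpha$ is therefore spanned by $(1,r)$. As $m\ge2$, this vector is tangent to $\mathcal N$, that is, $\lambda(-1,0,r)=0$. The first and third entries of $12G(V,-U,0)^T$ are $4+4\tau+2B$ and $-8B$. This gives (9).

If $B\geq0$, then $\tau>-1$, which contradicts (9). Hence $c<0$ and $b>0$. Using $\delta<1$ and $2c^2+\frac{11}4c+1>0$, we get
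$$\tau-b=\tfrac23P(1+c)\big(3-2\delta(1-c)\big)\ \ge\ \tfrac23P(1+c)(1+2c)\ \ge\ \tfrac16Pc=-\tfrac b6 .$$
So $\tau\ge\frac56b>0$, and $r\geq 2$. Now (9) gives $b\ge\frac29$, whence $\tau\ge\frac5{27}>\frac16$. Finally, since $P>b$,
$$2L=2+\tau-7b+2P>2+\tau-5b=\frac{32+20\tau+7\tau^2}{36+17\tau}>0.\qquad∎$$

**Lemma 4.** *Suppose that $a(\bar\alpha)=0$, $m\geq2$ and $m_a\ge2$. Then $(M_1,M_2,M_3)$ is proportional to $(U,V,UVL/\Gamma)$, where*
$$\Gamma=8(1+2\tau)c-8rP+16+13\tau-8\tau^2-(22+4\tau)b<0.\tag{10}$$

*Proof.* Rescale the moments so that $M_1=U(\bar\alpha)$ and $M_2=V(\bar\alpha)$. Write $\partial_j=\partial/\partial\alpha_j$, and let a prime denote $\partial_1+r\partial_2$ at $\bar\alpha$. By (8), the condition $a'=0$ reads
$$UVL/M_3=\Gamma,\qquad\text{where }\ \Gamma:=cUV-s(VU'-UV').\tag{11}$$
It remains to show that this $\Gamma$ satisfies (10).

*Step 1: the derivatives.* Consider the force-free motion $\dot q=\mathbf 1$ at an arbitrary shape. Then $\mathbf v_1=\mathbf u-\mathbf n_2-\frac12\mathbf n_1$ and
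$$D\mathbf u=D_1\mathbf n_2+\tfrac12(\mathbf n_1+\mathbf n_2-\mathbf n_3).\tag{12}$$
Differentiating $\mathcal P$ in $\dot\theta_1$ and $\dot\theta_2$ at fixed $\mathbf u$ gives
$$U=1-6\,\mathbf n_1\cdot\mathbf v_1,\qquad V=1-6\,\mathbf n_2\cdot\mathbf v_2-12\,\mathbf n_2\cdot D_1\mathbf v_1 .$$
We extend $\tau$ to all shapes by $\tau=6(1-u^n)$, which agrees with its definition when $\alpha_1=0$. Since $\partial_1\mathbf n_1=\mathbf t_1$ and $\partial_1D_1=\delta\Sigma_1$,
$$U'=\tau'-6u^t,\qquad V'=3\tau'-12\delta u^t .$$
As $3U-V=8$, it follows that
$$\Gamma=cUV+8s\tau'-12\delta su^t\,U+6su^t\,V.\tag{13}$$

At $\alpha_1=0$, differentiating (12) gives $D\,\partial_1\mathbf u=(\frac12+\frac{\delta\tau}6)\mathbf t_2-\delta u^t\mathbf n_2$. Together with the formulas of Section III-A, this yields
$$u^t=\frac{s(2+k+4\delta c)}{2\Delta},\qquad -\partial_1\tau=\frac{(3+\delta\tau)\delta sc}{\Delta}-2\delta Au^t,$$
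$$-\partial_2\tau=\frac s\Delta\big(9k+24\delta c-4\delta^2c(6-\tau)\big).$$

*Step 2: elimination of $k$ and $s$.* We use
$$3\delta s^2/\Delta=A-P,\qquad 2\delta^2s^2/\Delta=1-P,\qquad cP=B,\qquad s^2P=P-cB.$$
For $\partial_1\tau$ we also use $2(A-1)^2=(1-P)(2-A-cB)$, in which both sides equal $2\delta^2(1+2k)^2s^4/\Delta^2$. We obtain
$$\begin{aligned}
6su^t&=c(6-\tau)+2A-4B-P,\\
12\delta su^t&=12c+6A-12B-3-3P,\\
-s\,\partial_1\tau&=c(3-3A+B)+B(2-\tau)-A+P,\\
-s\,\partial_2\tau&=cB+2B(2-\tau)+P .
\end{aligned}$$
Insert these in (13), with $B=-b$ and $4A=6-\tau-b$:
$$\Gamma=c\big[4+12\tau+2b(1+4r)\big]-8rP+5\tau-30b+8b(1+2r)(2-\tau).$$
Since $b(1+4r)=2+2\tau$ by (9), this is the expression in (10).

*Step 3: the sign.* We have $|c|P=b$. Also $rb=\frac{2r}{1+4r}(1+\tau)\ge\frac49(1+\tau)$, because $r\ge2$. The arithmetic–geometric mean inequality gives
$$8(1+2\tau)|c|+8rP\ \ge\ \tfrac{32}3\sqrt{(1+2\tau)(1+\tau)}\ \ge\ \tfrac{32}3(1+\sqrt2\,\tau)\ >\ \tfrac{32}3+15\tau .$$
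Therefore, by Lemma 3,
$$\Gamma<\tfrac{16}3-2\tau-8\tau^2-22b<\tfrac{16}3-\tfrac13-\tfrac29-\tfrac{44}9=-\tfrac19.\qquad∎$$

*Proof of Theorem 3(ii).* A locked swimmer has $2\le m\le m_a$, so Lemmas 3 and 4 apply. They give $c<0$ and $U,V,L>0>\Gamma$, which proves the stated inequalities. They also determine $[M_1:M_2:M_3]$ from $(k,\alpha_0)$.

By (9), $c$ is a root of
$$\Delta^2\big[2(1+\tau)(4+\tau)+(36+17\tau)B\big].$$
For fixed $k$, this is a polynomial in $c$ of degree at most four, and it is positive at $c=0$. Hence there are at most eight values of $\alpha_0$. ∎

**Remark 2** (numerical illustration, not used in the proofs). For $k=1$, equation (9) is $19c^2+88c+36=0$. It gives $|\alpha_0|\approx117^\circ$ and $M\approx(5.55,\,8.64,\,-1.83)$. For the positive angle one finds $d^2\sigma/d\alpha_1^2\approx3.6$ along $\mathcal N$, so $m=2\le m_a$. The root is simple, so this locked swimmer persists for $k$ near $1$, with $\alpha_0$ and $M$ adjusted.

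## IV. CONSTRUCTION OF REGULAR LOOPS

### A. Reversible arcs

A *reversible arc* is a smooth curve $h\mapsto\gamma(h)\in\mathbb R^3$ such that
$$\gamma(0)=\bar q,\qquad \sigma(\gamma)=0,\qquad \lambda(\gamma')=0 .$$
By Lemma 1, $q(t)=\gamma(h(t))$ defines a trajectory for every Lipschitz function $h(t)$ with small values. The field is small when $h$ and $\dot h$ are small. If $h$ starts and ends at $0$, the integral of $\mathcal A$ cancels and the trajectory is a loop.

**Lemma 5.** *Let $\bar\alpha\ne0$ and let $\gamma$ be a reversible arc. Suppose that there are arbitrarily small $0<h_1<h_2$ such that:*

*(a) $d\sigma\wedge\lambda\neq0$ at $\gamma(h_1)$ and at $\gamma(h_2)$;*

*(b) the ranges of $\Omega(\gamma'(h_1),\cdot)$ and $\Omega(\gamma'(h_2),\cdot)$ together span $\mathbb R^2$.*

*Then (1) is STLC.*

*Proof.* We first write the adjoint equation along any trajectory near $\mathbf O$. Let $(\nu,p)\in\mathbb R^2\times\mathbb R^3$ be an adjoint solution that annihilates the control vector fields. The dynamics does not depend on $\mathbf x$, so $\nu$ is constant. The control fields span $\{(\mathcal Aw,w):\lambda(w)=0\}$, so
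$$p=-\nu\cdot\mathcal A+\mu\lambda$$
for some Lipschitz function $\mu(t)$.

Write the angular equation as $\dot q=f(q,\mathbf H)$. Differentiating the identity $\lambda(f)=-\sigma$ in $q_i$ turns the adjoint equation into
$$\dot p_i=\mu\,\partial_{q_i}\sigma+\sum_j\big(\mu\,\partial_{q_i}\lambda_j-\nu\cdot\partial_{q_i}\mathcal A_j\big)\dot q_j .$$
Equivalently,
$$\dot\mu\,\lambda+\mu\big(d\lambda(\dot q,\cdot)-d\sigma\big)=\nu\cdot\Omega(\dot q,\cdot).\tag{14}$$

Fix $\epsilon>0$. Choose a speed $v>0$, and then $h_1,h_2$, small enough that $4h_2<v\epsilon$ and that motions with $0\le h\le2h_2$ and $|\dot h|\le v$ need a field smaller than $\epsilon$. For small $l>0$, consider the following loop. The parameter $h$ rises at speed $v$ to $h_2+l$, pausing at each of the four values
$$h_1,\quad h_1+l,\quad h_2,\quad h_2+l,$$
and then returns to $0$ at speed $v$. The pauses have positive lengths, chosen so that the total time is $\epsilon$.

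During a pause, (14) reads $\dot\mu\lambda=\mu\,d\sigma$. By (a) and continuity, $\mu=0$ there. While $h$ rises from $h_j$ to $h_j+l$, we have
$$\frac{d\mu}{dh}\lambda+\mu\Big(d\lambda(\gamma',\cdot)-\frac{d\sigma}v\Big)=\nu\cdot\Omega(\gamma',\cdot),\tag{15}$$
and $\mu$ vanishes at both ends.

Evaluate (15) on $X$, for which $\lambda(X)>0$. Gronwall's lemma gives $\mu=O(l|\nu|)$ on this interval. By Rolle's theorem, $d\mu/dh$ vanishes at some point of the interval. Using (15) at that point and the smoothness of $\gamma$, we get
$$\nu\cdot\Omega(\gamma'(h_j),\cdot)=O(l|\nu|),\qquad j=1,2,$$
with constants independent of $l$. For small $l$, condition (b) forces $\nu=0$.

Then (14), evaluated on $X$, is a homogeneous linear equation for $\mu$. Since $\mu$ vanishes during a pause, $\mu\equiv0$. The loop is regular, and Theorem 1 applies. ∎

### B. The curve of static shapes is transcendental

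Assume (H). Since $d\sigma(\bar\alpha)=Y(\bar\alpha)\cdot d\alpha\neq0$, the set $\{\sigma=0\}$ is, near $\bar\alpha$, a regular analytic arc $\mathcal C$. It consists of the shapes that a constant field can hold at rest.

**Lemma 6.** *Assume (H). If a one-form $Q_1d\alpha_1+Q_2d\alpha_2$ with trigonometric coefficients vanishes on the tangent vectors of $\mathcal C$ near $\bar\alpha$, then $Q_1=Q_2=0$ on all of $\mathbb R^2$.*

*Proof.* *Step 1: $\mathcal C$ is not contained in a line.* Otherwise $\sigma(\bar\alpha+hw)=0$ for some $w\ne0$ and all small $h$. By analyticity, along the whole line $\alpha=\bar\alpha+hw$,
$$0=w\cdot Y=-\frac{w_1}{M_1}\sin\alpha_2+\frac{w_2-w_1}{M_2}\sin(\alpha_1+\alpha_2)+\frac{w_2}{M_3}\sin\alpha_1 .$$
As functions of $h$, the three terms have frequencies $|w_2|$, $|w_1+w_2|$ and $|w_1|$. Each possible case is contradictory.

- If $w_1w_2=0$, the middle term is the only nonconstant one.
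- If $w_1w_2\ne0$ and $|w_1|\ne|w_2|$, the outer terms are nonzero and have different frequencies. The middle term cannot cancel both.
- If $|w_1|=|w_2|$, the middle term is constant, so the outer terms cancel each other. Comparing amplitudes gives $|M_1|=|M_3|$. Taking $h=0$ then gives $|\sin\bar\alpha_1|=|\sin\bar\alpha_2|$, against (H).

*Step 2: transcendence.* Let $\alpha(h)$ be a regular analytic parametrization of $\mathcal C$ with $\alpha(0)=\bar\alpha$, and put $\beta=\alpha-\bar\alpha$. Inside the field of meromorphic germs in $h$, let $\mathbb K=\mathbb C(e^{i\beta_1},e^{i\beta_2})$. By Step 1 and Theorem 2, $\mathbb K(\beta_1,\beta_2)$ has transcendence degree at least three over $\mathbb C$. On the other hand,
$$\beta\cdot Y=0\tag{16}$$
is a nontrivial linear relation over $\mathbb K$. So $\mathbb K$ has transcendence degree two, and no nonzero trigonometric function vanishes identically on $\mathcal C$. Also, $\beta_1$ and $\beta_2$ do not both belong to $\mathbb K$.

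*Step 3: conclusion.* Suppose that $(Q_1,Q_2)\not\equiv0$. The vector field $Q^\perp=(-Q_2,Q_1)$ is tangent to $\mathcal C$, and by Step 2 it is not identically zero on $\mathcal C$. Let $\partial$ be the derivative along $Q^\perp$. Differentiating (16) gives, on $\mathcal C$,
$$\beta\cdot\partial Y=-Q^\perp\cdot Y.$$
Together with (16), this is a linear system for $\beta$ with coefficients in $\mathbb K$. Since $\beta\notin\mathbb K^2$, its determinant $\det(Y,\partial Y)$ vanishes on $\mathcal C$. Thus $Y$ has a constant direction along $\mathcal C$. By (16), $\mathcal C$ lies in a line, contrary to Step 1. ∎

**Lemma 7.** *Assume (H) and $\xi\ne\eta$. Suppose that $a\not\equiv0$ on $\mathcal C$, and that some analytic reversible arc $\gamma$ projects to a regular parametrization of $\mathcal C$. Then (1) is STLC.*

*Proof.* The form $Q=a\psi-\psi(\mathbf 1)\lambda$ vanishes on $\mathbf 1$. It is therefore a form on the shape plane, with trigonometric coefficients. By Lemma 2(a) and analyticity,
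$$Q\wedge\lambda=a\,\psi\wedge\lambda\not\equiv0 .$$
Lemma 6 shows that the analytic function $Q(\gamma')=a\,\psi(\gamma')$ is not identically zero. Hence it is nonzero for all small $h>0$.

At these points, (4) gives condition (b) of Lemma 5. Condition (a) holds because $d\sigma\neq0$ and $d\sigma(\mathbf 1)=0\ne\lambda(\mathbf 1)$. ∎

*Proof of Theorem 4.* Since $a(\bar\alpha)\ne0$, the equation $\phi'=-\lambda^0(\alpha')/a$ with $\phi(0)=0$ lifts $\mathcal C$ to an analytic reversible arc. Lemma 7 applies. ∎

### C. Proof of Theorem 3(i)

If $\xi=\eta$, the force balance reads $\sum\mathbf v_i=0$. The centroid is fixed, so (1) is not STLC. Assume now that $\xi\ne\eta$. By Theorem 4, we may also assume that $a(\bar\alpha)=0$.

The order $m$ is finite. Otherwise $\mathcal N=\mathcal C$, and Lemma 6 would give $\lambda^0\equiv0$.

By the flow-box theorem, there are analytic shape coordinates $(h,z)$ centered at $\bar\alpha$ in which $\lambda^0$ is a nonvanishing multiple of $dz$. Then $\mathcal N=\{z=0\}$. After division by that multiple, the constraint in (2) becomes
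$$\dot z+\hat a(h,z)\dot\phi+\hat\sigma(h,z)=0,\qquad \hat\sigma=h^mg_0(h)+z\,g_1(h,z),\quad g_0(0)\ne0.\tag{17}$$
Here $\hat a(h,0)$ vanishes to order $m_a\ge1$. The functions $h(t)$ and $\phi(t)$ can be chosen freely.

**Case 1: $m_a<m$.** Then $m\ge2$, and $g_1(0,0)\neq0$ because $d\sigma\ne0$. So $\mathcal C$ is a graph $z=\zeta(h)=O(h^m)$, and $\hat a(h,\zeta(h))$ has order exactly $m_a\le m-1$. The right-hand side of
$$\phi'(h)=-\zeta'(h)\big/\hat a(h,\zeta(h))$$
is therefore analytic at $0$. This equation lifts $\mathcal C$ to an analytic reversible arc, and Lemma 7 gives STLC.

In the remaining cases $m\le m_a$. We can then write $\hat a=h^mg_2(h)+zg_3(h,z)$, and (17) becomes
$$\dot z=-(g_1+g_3\dot\phi)\,z-(g_0+g_2\dot\phi)\,h^m.\tag{18}$$

**Case 2: $m$ is even (the locked case).** Start from $\mathbf O$, with small time and small field. Then $h$, $z$ and $\dot\phi$ are small, so $g_0+g_2\dot\phi$ has the sign of $g_0(0)$. Variation of constants in (18) gives $g_0(0)z(t)\le0$ for all $t$. The system is not STLC.

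**Case 3: $m=1$.** The rigid rotation $\gamma(\phi)=\bar q+\phi\mathbf 1$ is a reversible arc. Along it $d\sigma\wedge\lambda\ne0$, because $m=1$. If $R_\phi$ is the rotation of angle $\phi$, invariance gives
$$\Omega_{\gamma(\phi)}(\mathbf 1,\cdot)=R_\phi\,\Omega_{\bar q}(\mathbf 1,\cdot).$$
This map is nonzero by Lemma 2(b). Its ranges at two distinct small angles thus span $\mathbb R^2$, and Lemma 5 gives STLC.

**Case 4: $m\ge3$ is odd.** By Lemmas 3 and 2(b), the vector $\mathbf w=\Omega_{\bar q}(\partial_h,\mathbf 1)$ is nonzero.

Fix $\epsilon>0$. Choose a smooth function $\phi\not\equiv0$ with support in $(\epsilon/2,\epsilon)$, small enough in $C^1$ that the corresponding rigid rotation needs a field smaller than $\epsilon/2$. For $f\in C_c^\infty(0,\epsilon)$ and small $\rho$, take $h=\rho f$ and solve (18) with $z(0)=0$. Then $z=O(\rho^m)$ in $C^1$. Variation of constants gives
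$$z(\epsilon)=\rho^m\int_0^\epsilon g(t)f(t)^m\,dt+O(\rho^{m+1}),$$
where $g$ is continuous, does not depend on $f$, and does not vanish on $[0,\epsilon/2]$.

For $\rho=0$, the path is retraced and $\mathbf x(\epsilon)=0$. The first variation of $\int\mathcal A$ gives
$$\mathbf x(\epsilon)=\rho\int_0^\epsilon f\,\dot\phi\,R_\phi\mathbf w\,dt+O(\rho^2).$$

The vectors $\dot\phi R_\phi\mathbf w$ span $\mathbb R^2$. So we can choose $f_1,f_2$ supported in $(\epsilon/2,\epsilon)$ for which the last integral takes independent values. Since $m$ is odd, we can also choose $f_0,f_3$ supported in $(0,\epsilon/2)$ such that
$$\int gf_0^m=0,\qquad \int gf_0^{m-1}f_3\neq0 .$$
Take $f=f_0+p_1f_1+p_2f_2+p_3f_3$. The map
$$(\rho,p)\longmapsto\big(\rho^{-1}\mathbf x(\epsilon),\ \rho^{-m}z(\epsilon)\big)$$
extends smoothly to $\rho=0$. It vanishes at $(0,0)$, where its derivative in $p$ is invertible.

For small $\rho\ne0$, the implicit function theorem gives a zero $p(\rho)$ at which this derivative is still invertible. The corresponding trajectory is a loop with $\|\mathbf H\|_\infty<\epsilon$. Variations of $p$ move $(\mathbf x(\epsilon),z(\epsilon))$ in all directions while fixing $h(\epsilon)$ and $\phi(\epsilon)$. These last two values can be varied freely. The loop is therefore regular, and Theorem 1 gives STLC.

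The four cases are exhaustive, which proves Theorem 3(i). ∎

## V. LONG MOTIONS AND THE STRAIGHT SWIMMER

### A. Following a path with weak fields

The exact tracking method of [1] breaks down when the segments align. If a small error is allowed, alignment can be avoided, and the orientation can be prescribed too.

**Corollary 1.** *Suppose that (1) is STLC, for instance that $\bar\alpha=(0,\alpha_0)\neq0$, $\xi\ne\eta$ and all $M_i>0$. Let $\epsilon>0$.*

*(a) For every continuous path of equilibria $Z^*:[0,1]\to\mathbb R^5$, there are $T>0$ and a trajectory from $Z^*(0)$ to $Z^*(1)$ such that $|\mathbf H(t)|\le\epsilon$ and $|Z(t)-Z^*(t/T)|\le\epsilon$ on $[0,T]$.*

*(b) Every state of (1) can be steered exactly to every equilibrium in finite time, with $|\mathbf H|\le\epsilon$.*

*Proof.* (a) Apply Definition 1 with some $\epsilon_1\le\epsilon$. By invariance, the neighborhood can be taken to be a ball of the same radius, at most $\epsilon_1$, around every equilibrium. For large $n$, we can then join $Z^*(j/n)$ to $Z^*((j+1)/n)$ in time $\epsilon_1$ for every $j$. By Gronwall's lemma, each piece stays within $O(\epsilon_1)$ of its starting point. It suffices to take $\epsilon_1$ small and then $n$ large.

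(b) With $\mathbf H=0$, we have $\dot E=-\nabla E\cdot G^{-1}\nabla E$. Now $|\nabla E|^2\ge2E$, and $G$, $G^{-1}$ and $\mathcal A$ are bounded by periodicity. So $E$ and $\dot Z$ decay exponentially, and $Z$ converges to an equilibrium. We reach that equilibrium exactly by STLC, and then apply (a). ∎

### B. The straight swimmer

The next result concerns the question in [1, Remark 3]. The quadratic drift behind it is the one of [14], [7] and [9]. The additional point is that leaving the final angles free does not compensate for this drift.

**Theorem 5.** *Let $\bar\alpha=0$ and $\xi\ne\eta$, and suppose that*
$$(M_1-M_3)\,(17M_1-16M_2+17M_3)\,(11M_1-3M_2+M_3)\ne0 .$$
*Then (1) is not small-time locally partially controllable with respect to $(x,y)$.*

The moments simulated in [1] are proportional to $(2,3,4)$ and satisfy this condition.

*Proof.* Write $\dot q=F_0+H_xF_1+H_yF_2$, where $F_0(0)=F_1(0)=0$. Let $v=F_2(0)$ and $w=dF_0(0)v$. With $G=G(0)$,
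$$Gv=(M_1,M_2,M_3),\qquad Gw=-(v_1-v_2,\ 2v_2-v_1-v_3,\ v_3-v_2).$$
At $q=0$, the force balance gives $\mathcal A^x=0$ and $\mathcal A^y=-\frac16(5d\theta_1+3d\theta_2+d\theta_3)$. By (3) and (7), $\Omega^x$ is there a nonzero multiple of $(d\theta_1-d\theta_3)\wedge(d\theta_1+4d\theta_2+d\theta_3)$.

If $12G\omega=p$, then (7) gives
$$\omega_1-\omega_3=\frac{p_1-p_3}2,\qquad \omega_1+4\omega_2+\omega_3=\frac{2p_2-p_1-p_3}2,$$
$$2\omega_2-\omega_1-\omega_3=\frac{14p_2-13(p_1+p_3)}{10},\qquad 5\omega_1+3\omega_2+\omega_3=\frac{11p_1-3p_2+p_3}5 .$$
Hence $\Omega^x(v,w)$ is a nonzero multiple of $(M_1-M_3)(17M_1-16M_2+17M_3)$, and $\mathcal A^y(v)$ is a nonzero multiple of $11M_1-3M_2+M_3$. Both are nonzero.

Choose coordinates $(h,z)\in\mathbb R\times\mathbb R^2$ centered at $q=0$ in which $F_2=\partial_h$. Put $\chi(h,z)=\int_0^h\mathcal A(\partial_h)\,dh$, so that $\mathcal A=d\chi+\mathcal B\,dz$ for a $2\times2$ matrix function $\mathcal B$. Then
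$$\chi^x=O(|q|^2),\qquad \mathcal B^x(0)=0,\qquad \partial_h\mathcal B^x(0)\,dz(w)=\Omega^x(v,w).$$
Also $h=O(|\chi^y|)$ near $0$, since $\mathcal A^y(v)\neq0$.

Consider a trajectory from $\mathbf O$ on $[0,\epsilon]$ with $|\mathbf H|\le\epsilon$, and put $J=\int_0^\epsilon h^2$. We have $q=O(\epsilon^2)$ and
$$\dot z=h\,dz(w)+O(|z|+\epsilon|h|),\qquad \mathcal B^x=h\,\partial_h\mathcal B^x(0)+O(|z|+\epsilon|h|).$$
The Gronwall and Cauchy–Schwarz inequalities give
$$\sup|z|\le\int_0^\epsilon|\dot z|=O(\sqrt{\epsilon J}).$$

Suppose that $y(\epsilon)=0$. Then $\chi^y(q(\epsilon))=-\int\mathcal B^y\dot z$, so $h(\epsilon)=O(\sqrt{\epsilon J})$. Consequently
$$x(\epsilon)=\chi^x(q(\epsilon))+\int_0^\epsilon\mathcal B^x\dot z=\big(\Omega^x(v,w)+O(\epsilon)\big)J .$$
For small $\epsilon$, the final position therefore misses one open half of the axis $y=0$. ∎

## VI. CONCLUSION AND PERSPECTIVES

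For positive moments and distinct drag coefficients, twisting one spring by any angle $0<|\alpha_0|<\pi$ makes the whole state of the 3-link swimmer locally controllable by arbitrarily weak fields. For nonzero moments of mixed signs, the only exceptions are the locked swimmers. Without the twist, even the position is not small-time locally controllable under the hypotheses of Theorem 5.

Three questions remain open here. When both springs are twisted, Theorem 4 is only a sufficient condition. We have not estimated how the reachable neighborhood shrinks as $\alpha_0\to0$. Finally, with four or more links the equations of a reversible arc are overdetermined, so other loops will be needed.
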